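\documentclass[final,3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Err}{\mathsf{Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\journal{Pre-print}

\begin{document}

\begin{frontmatter}

\title{The Price of Federated Ensembles with\\ Fewer Local Samples than Boosting Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A personalized federated ensemble shares $T$ base classifiers among its clients and lets each client choose its own voting weights. The generalization bound of Emrani, Najafi and Motahari spreads the complexity of the shared classifiers over all clients, but it is vacuous when the local sample size $n$ is at most $T$. We determine what a federation can still achieve in this regime. Consider $\pm1$-valued base classifiers from arbitrary VC classes, noiseless labels, arbitrary client input distributions, and $2\le n\le T$. We prove that, given an unlimited number of clients, the worst-case number of samples that a new client needs to reach a small error $\varepsilon$ is of order $n^{\Theta(T/n)}/\varepsilon$. If the shared classifiers were known, $T/\varepsilon$ would suffice. The cost is thus polynomial in $T$ if and only if $n=\Omega(T)$. It is governed by the largest number of vectors in $\{\pm1\}^T$ of which any $n$ are linearly independent. The lower bound applies to every algorithm, even when only one base classifier is unknown. It comes from client populations in which the law of a local dataset is exactly independent of that classifier. For $n^3$ at most a small multiple of $T$, a lower bound of $n^{\Omega(T/n^3)}$ persists when every client has margin $T^{-4}$.
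\end{abstract}

\begin{keyword}
Personalized Federated Learning, Boosting, Metalearning, Minimax Lower Bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In federated learning, the data are spread over many clients, and no client has enough to learn well alone. Personalized federated learning (PFL) splits the model into a part that all clients share and a part that each client fits for itself \cite{collins}. The statistical case for this design is amortization. The shared part may be very complex, because every client helps to pay for it.

Emrani, Najafi and Motahari \cite{ppfe} extend this reasoning to boosting. Their method, PPFE, trains $T$ models in sequence, each with a shared body and a personal head. Client $k$ combines them with its own coefficients $\beta_k^{(1)},\dots,\beta_k^{(T)}$. For $K$ clients with $n$ samples each, their bound on the generalization gap is, up to logarithmic factors,
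\begin{equation}
\label{eq:source}
\sqrt{\frac{\text{shared capacity}}{Kn}}
+\sqrt{\frac{\text{capacity of the heads}}{n}}
+\sqrt{\frac{T}{n}} .
\end{equation}

The last term comes from the personal coefficients, and it makes the bound vacuous once $T\ge n$. In one sense this is unavoidable, since a client cannot fit $T$ coefficients from fewer than $T$ samples. That argument says nothing about the shared classifiers, however. One could hope that they are learned from the pooled data however small $n$ is. A client that later collects $m$ samples would then enjoy, on noiseless problems, a guarantee of the form
\begin{equation}
\label{eq:hope}
\text{error}\;\le\;(\text{a term that vanishes as }K\to\infty)+\mathcal{O}\bigl(\sqrt{T/m}\bigr).
\end{equation}
Such an improvement would let the boosting horizon grow without regard to the size of the typical client. We ask how much of it is true.

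\subsection{Our Contribution}

We isolate the last term of \eqref{eq:source} by taking binary shared classifiers, trivial heads and noiseless labels. Let $m^*(T,n,\varepsilon)$ be the number of samples that a new client needs to reach error $\varepsilon$, when helped by arbitrarily many clients with $n$ samples each. The worst case is taken over VC classes and client populations. For $2\le n\le T$ and $\varepsilon<1/20$, we prove that
\begin{equation}
\label{eq:headline}
\frac{c\,n^{cT/n}}{\varepsilon}\;\le\; m^*(T,n,\varepsilon)\;\le\;\frac{n^{4T/n}}{\varepsilon},
\end{equation}
where $c>0$ is an absolute constant. Hence \eqref{eq:hope} is false, and its $T$ must be replaced by $n^{\Theta(T/n)}$. Two samples per client already remove all dependence on the shared capacity, but the remaining cost is polynomial in $T$ only when $n=\Omega(T)$.

We add four refinements. (i) The cost is controlled by $G(T,n)$, the largest number of sign vectors in $\R^T$ of which any $n$ are linearly independent. For $n=o(\sqrt T)$ we have $\varepsilon m^*=G(T,n)^{1-o(1)}$. (ii) The lower bound needs just one unknown classifier, taken from any class of large enough VC dimension. The other $T-1$ classifiers are known decision stumps. (iii) For $n^3\le cT$, a lower bound of order $n^{cT/n^3}$ holds under the weak learning assumption with an inverse-polynomial edge. (iv) For $n\le cT$, no algorithm can guarantee good shared classifiers even for the training clients, and even if an oracle supplies their coefficients afterwards.

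Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} describes the learner and the hard populations. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes. All proofs are in \ref{app}.

\section{Related Works}
\label{sec:related}

\subsection{Shared Representations from Small Datasets}

Bounds with an amortized term and a per-task term go back to Baxter \cite{baxter}; see also \cite{maurer}. The closest work to ours is by Aliakbarpour et al.\ \cite{aliakbarpour}. They show that $k+2$ samples per task suffice to learn a $k$-dimensional linear representation for affine halfspaces, which corresponds to $n=T+1$ in our notation. They also point out that this is the smallest possible number, since any $k+1$ nondegenerate points can be fitted by a halfspace. Alon et al.\ \cite{alon} characterize, for finite families of VC classes, the number of examples per task needed by worst-case empirical risk minimizers. We work below the threshold of \cite{aliakbarpour} and allow arbitrary learners. To our knowledge, neither side of \eqref{eq:headline} was known.

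The failure of estimation from many small groups is classical \cite{neyman}, and exact moment matching is a standard way to prove it \cite{tian}. Hanneke and Kpotufe \cite{hk} and Hanneke and Xu \cite{hx} prove limits on adaptation in multitask learning. There the difficulty is to tell useful sources from noisy ones, whereas our clients are noiseless.

\subsection{Origins of the Techniques}

The server step of our learner and its subsampling analysis follow \cite{aliakbarpour}. The client step is the one-inclusion predictor \cite{hlw}. What we add is the observation that the labelings which pass all small separability tests have VC dimension at most $G(T,n)$. Binary matrices with any $n$ columns independent are studied in coin weighing, and the order of $\log G(T,n)$ is essentially known from that literature \cite{bshouty}. We prove the well-conditioned version that we need.

In the lower bound, extra coordinates cancel the large part of a linear form. This device comes from the study of threshold gates with large weights \cite{ghr}. We also use the fact that resampling from $r$ points gives probabilities that are polynomial in $1/r$, as in Zhandry's small-range distributions \cite{zhandry}. The resulting identity is a signed de Finetti representation \cite{kerns}. Our contribution is to use it to turn approximate hiding into exact hiding, while every client stays noiseless and most clients stay hard.

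\section{Preliminaries}
\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. Labels lie in $\{\pm1\}$, and $\mathcal{L}_P(g)=\mathbb{P}_{(x,y)\sim P}[g(x)\ne y]$. A \emph{client} is a distribution $P$ on $\mathcal{X}\times\{\pm1\}$, and a \emph{population} is a distribution $Q$ over clients. To avoid questions of measurability, both have finite supports, of arbitrary size.

Stage $t\in[T]$ has a shared class $\Psi^{(t)}\subseteq\{\pm1\}^{\mathcal{X}}$. Choosing one classifier from each class gives a map $f:\mathcal{X}\to\{\pm1\}^T$. A set of labeled points is \emph{$f$-separable} if some $\beta\in\R^T$ satisfies $y\ip{\beta}{f(x)}>0$ at all of them. A population is \emph{realizable} if there is one $f$ for which the support of each of its clients is $f$-separable. This is the ensemble model of \cite{ppfe} with identity heads.

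The population has \emph{margin} $\gamma$ if each client's $\beta$ can also be chosen so that $y\ip{\beta}{f(x)}\ge\gamma\|\beta\|_1$ on its support. This implies the weak learning assumption: under any reweighting of any client, one of the $T$ classifiers or its negation has error at most $(1-\gamma)/2$.

Clients $P_0,P_1,\dots,P_K$ are drawn independently from $Q$. Each client $k\in[K]$ holds a dataset $\mathcal{D}_k\sim P_k^{\otimes n}$, and the new client holds $\mathcal{D}_0\sim P_0^{\otimes m}$. A \emph{learner} is any randomized map from all these datasets to a classifier $\widehat g$. We do not restrict its communication, its running time or the form of $\widehat g$. Let
\[
\Err(K,n,m)\triangleq\inf_{\text{learners}}\ \sup_{\text{realizable }Q}\ \E\,\mathcal{L}_{P_0}(\widehat g).
\]
We define $m^*(T,n,\varepsilon)$ as the least $m\ge1$ with the following property: for all classes $\Psi^{(1)},\dots,\Psi^{(T)}$ of finite VC dimension, there is a $K$ with $\Err(K,n,m)\le\varepsilon$.

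\begin{definition}[Independent Families]
Let $n\ge2$. Vectors $v_1,\dots,v_N$ are \emph{$n$-independent} if every subfamily of at most $n$ of them is linearly independent. We denote by $G(T,n)$ the largest size of an $n$-independent family in $\{\pm1\}^T$.
\end{definition}

Thus $G(T,2)=2^{T-1}$ and $G(T,T+1)=T$, and $G$ is nonincreasing in $n$.

\section{Proposed Method and Construction}
\label{sec:method}

\subsection{Learning from Short Dependencies}

When $n\le T$, a typical local dataset may be separable under a wrong map $f$. Sign vectors, however, cannot stay in general position for long: any large collection of them contains short linear dependencies, and each dependency rules out some labelings. Algorithm~\ref{alg} uses only these constraints. The server does not try to identify the true $f$, and the new client does not assume that its data are separable under the server's choice.

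\begin{algorithm}[t]
\caption{Prediction from locally separable labelings}
\label{alg}
\KwIn{Datasets $\mathcal{D}_0,\mathcal{D}_1,\dots,\mathcal{D}_K$ and a test input $x$}
Choose $\widehat f$ from $\mathcal{D}_1,\dots,\mathcal{D}_K$ so that each of them is $\widehat f$-separable\;
Insert $x$ at a uniformly random position among the inputs of $\mathcal{D}_0$, obtaining $x_1,\dots,x_{m+1}$\;
Let $\mathcal{V}\subseteq\{\pm1\}^{m+1}$ consist of the labelings whose restriction to any at most $n$ positions is $\widehat f$-separable\;
Predict the missing label by the one-inclusion rule for $\mathcal{V}$ (Lemma~\ref{lem:known}(ii))\;
\end{algorithm}

\subsection{Hiding a Shared Classifier}
\label{sec:construction}

For a lower bound against all learners, it is not enough that every local dataset is separable. The frequencies of the datasets also carry information, and unlimited clients reveal them exactly. A natural attempt is to give all clients the same $N$ inputs and $n$-wise independent uniform labels. This cannot produce a superpolynomial bound: by Forster's theorem \cite{forster}, a sign matrix with $N$ orthogonal columns needs $T\ge\sqrt N$. We therefore let the inputs depend on the client.

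Let $\Psi\subseteq\{\pm1\}^{\mathcal{U}}$. The \emph{stump model over $\Psi$} has inputs $(u,z)\in\mathcal{U}\times\{\pm1\}^{T-1}$. Its first class is $\Psi$, acting on $u$. Each remaining class consists of a single coordinate of $z$.

Fix points $u_1,\dots,u_N$ shattered by $\Psi$. The secret is the vector $h\in\{\pm1\}^N$ of values that the first classifier takes on them. Fix also $v_1,\dots,v_N\in\{\pm1\}^D$ and an integer $B$ with $1+D+B\le T$. Every odd integer $j$ with $|j|<2^B$ has a unique expansion $j=\sum_{l=0}^{B-1}2^lb_l(j)$ with $b_l(j)\in\{\pm1\}$. We write $(i,j)$ for the input $(u_i,v_i,b(j),1,\dots,1)$. For each $w\in\R^D$, the function
\begin{equation}
\label{eq:vote}
F_{h,w}(i,j)\triangleq 2h_i+\ip{w}{v_i}-j
\end{equation}
is a weighted vote of the $T$ shared classifiers. Our populations contain two kinds of clients.

\medskip\noindent
\textbf{Masked Clients:} Let $\mathrm{odd}(a)=2\lfloor a/2\rfloor+1$, so that $|a-\mathrm{odd}(a)|\le1$. For $w\in\R^D$ and $y\in\{\pm1\}^N$, the client $P_{h,w,y}$ is uniform on the $N$ labeled points
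\begin{equation}
\label{eq:masked}
\bigl((i,j_i),\,y_i\bigr),\qquad
j_i\triangleq\mathrm{odd}\bigl(2h_i+\ip{w}{v_i}\bigr)-2y_i,\qquad i\in[N].
\end{equation}
These points satisfy $y_iF_{h,w}(i,j_i)\ge1$. We draw $y$ uniformly, and $w$ uniformly from a large $\ell_1$ ball. On a few indices, any change of $h$ can be absorbed by a small shift of $w$. A small dataset therefore reveals little about $h$.

\medskip\noindent
\textbf{Decoy Clients:} With unlimited clients, even a little information is too much. We cancel it by adding a small fraction of clients that are supported on few points. Their weights are given by an extrapolation identity (Lemma~\ref{lem:rule}). After this correction, the law of a local dataset does not depend on $h$ at all (Proposition~\ref{prop:hide}).

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Non-Asymptotic Sample Complexity}

\begin{theorem}[Main Result]
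\label{thm:main}
For all $2\le n\le T$ and $0<\varepsilon<1/20$,
\[
\frac{c}{\varepsilon}\,\max\left\{n^{cT/n},\ \frac{G(T,n)}{T\,n^{Cn}}\right\}
\;\le\; m^*(T,n,\varepsilon)\;\le\;\frac{G(T,n)}{\varepsilon}\;\le\;\frac{n^{4T/n}}{\varepsilon}.
\]
\end{theorem}

As $T\to\infty$, the theorem has the following consequences.
\begin{itemize}
\item For fixed $n$, it determines $m^*$ within a factor $\mathcal{O}(T)$. For example, with $n=2$ the quantity $\varepsilon m^*$ lies between $c\,2^T/T$ and $2^{T-1}$.
\item For $n=o(\sqrt T)$, it gives $\log(\varepsilon m^*)=(1-o(1))\log G(T,n)$, because $\log T+n\log n=o(T\log n/n)$.
\item For fixed $\varepsilon$, $m^*$ is polynomial in $T$ if and only if $n=\Omega(T)$.
\end{itemize}

Theorem~\ref{thm:main} is derived from two more precise statements.

\begin{theorem}[Upper Bound]
\label{thm:upper}
Let $n\ge2$ and $K,m\ge1$, and let $d$ be the sum of the VC dimensions of $\Psi^{(1)},\dots,\Psi^{(T)}$. On every realizable population, Algorithm~\ref{alg} has expected error at most
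\[
\frac{G(T,n)}{m+1}+C\,(m+1)^n\,\frac{(d+1)\log(2nK)}{K}.
\]
\end{theorem}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $2\le n\le T$ and $N\ge1$, and consider the stump model over any class $\Psi$ of VC dimension at least $N$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $N\le G(T,n)/(T\,n^{Cn})$;
\item[(b)] $n\le cT$ and $N\le n^{cT/n}$;
\item[(c)] $n^3\le cT$ and $N\le n^{cT/n^3}$.
\end{enumerate}
Then, for every $K$ and every $m\ge1$,
\[
\Err(K,n,m)\ge\frac1{20}\min\left\{1,\frac Nm\right\}.
\]
In case (c), this remains true when only populations of margin $T^{-4}$ are allowed.
\end{theorem}

\begin{remark}[Federation vs.\ Local Training]
If $\Psi$ has VC dimension $d$, Sauer's lemma shows that the votes of the stump model have VC dimension $\mathcal{O}(d+T)$. The new client can thus reach error $\mathcal{O}((d+T)/m)$ alone. By case (b), when $n\le cT$ and $T\le d\le n^{cT/n}$, no number of other clients improves the worst-case error by more than a constant factor.
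\end{remark}

\begin{remark}[Scope]
The lower bound persists if personal heads are added and include the identity, since the set of realizable populations only grows. The upper bound is information-theoretic. Algorithm~\ref{alg} does not output a weighted vote, we make no claim about its running time, and our guarantee needs $K$ at least exponential in $T$. None of these results contradicts \eqref{eq:source}, and the experiments of \cite{ppfe} have $n\gg T$.
\end{remark}

\subsection{Bias of the Learned Shared Classifiers}

The bound \eqref{eq:source} concerns the training clients. The obstruction applies to them too, even if their personal parameters are chosen optimally once training is over.

\begin{corollary}[Oracle Personalization]
\label{cor:bias}
In the setting of Theorem~\ref{thm:lower}, let $N\ge20n$ and $K\ge1$. Suppose that an algorithm maps $\mathcal{D}_1,\dots,\mathcal{D}_K$ to a class $\mathcal{H}$ of classifiers with VC dimension at most $cN$. Then for some realizable population, of margin $T^{-4}$ in case (c),
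\[
\E\left[\frac1K\sum_{k=1}^K\ \inf_{g\in\mathcal{H}}\mathcal{L}_{P_k}(g)\right]\ge\frac15 .
\]
\end{corollary}

For example, $\mathcal{H}$ may consist of all weighted votes over $T'$ learned real-valued bodies of any architecture. If $n\le cT$ and $\Psi$ is rich enough, pushing the bias below $1/5$ requires $T'\ge c\,n^{cT/n}$. The $T$ true classifiers have bias zero.

\section{Conclusion}
\label{sec:conclusion}

For noiseless personalized votes over $T$ binary classifiers, a federation of clients with $2\le n\le T$ samples each can reduce an arbitrary finite shared capacity to $n^{\Theta(T/n)}$, and in the worst case no further. The ratio $T/n$ in the bound of \cite{ppfe} therefore limits what the server can learn, as well as what the clients can fit. The correct exponent under an inverse-polynomial margin remains open. For $n^3\le cT$, our bounds on the cost are $n^{\Omega(T/n^3)}$ and $n^{\mathcal{O}(T/n)}$.

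\appendix

\section{Theoretical Analysis: Complete Proofs}
\label{app}

We first state the published results that we use. We then develop three tools, concerning sign vectors, extrapolation and exact hiding, and finally prove the results of Section~\ref{sec:theory}.

\subsection{Preliminaries}

\begin{lemma}[Known Results]
\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Double sampling \cite{behw}.)} Suppose that a family of events has at most $\Pi$ traces on any $2K$ points, and let $\eta\ge8/K$. The probability that $K$ i.i.d.\ points miss some event of the family whose probability exceeds $\eta$ is at most $2\Pi\,2^{-\eta K/2}$.
\item[(ii)] \emph{(One-inclusion rule \cite{hlw}.)} Let $\mathcal{V}\subseteq\{\pm1\}^{m+1}$ have VC dimension at most $v$. There is a rule, depending only on $\mathcal{V}$, for predicting any one coordinate from the others, which on each member of $\mathcal{V}$ errs at no more than $v$ coordinates.
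\item[(iii)] \emph{(Uniform convergence \cite{dl}.)} Empirical risk minimization on $m$ samples over a class of VC dimension at most $v$ has expected excess risk at most $C\sqrt{v/m}$.
\item[(iv)] \emph{(Littlewood--Offord \cite{erdos}.)} Suppose that at least $q\ge1$ of the reals $\theta_i$ have modulus at least $\tau>0$. For independent uniform signs $\sigma_i$,
$\mathbb{P}\bigl[|\sum_i\theta_i\sigma_i|<\tau\bigr]\le\binom{q}{\lfloor q/2\rfloor}2^{-q}\le\min\{1/2,\,q^{-1/2}\}$.
\end{enumerate}
\end{lemma}

\subsection{Special Tools for Personalized Votes}

\begin{definition}[Interpolating Families]
Vectors $v_1,\dots,v_N\in\{\pm1\}^D$ are \emph{$(s,A)$-interpolating} if, for every $S\subseteq[N]$ with $|S|\le s$ and every $e\in[-1,1]^S$, there is an $a\in\R^D$ with $\|a\|_1\le A$ and $\ip{a}{v_i}=e_i$ for all $i\in S$.
\end{definition}

Subfamilies inherit this property, and it forces $A\ge1$.

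\begin{lemma}[Families of Sign Vectors]
\label{lem:vectors}
\leavevmode
\begin{enumerate}
\item[(i)] $G(T,n)\le n^{4T/n}$ for $2\le n\le T$.
\item[(ii)] Every $n$-independent family of sign vectors is $(n,n^{n+1})$-interpolating.
\item[(iii)] For $2\le s\le D/64$, there is an $(s,8s^2)$-interpolating family of $N=\lfloor s^{D/(64s)}\rfloor$ vectors in $\{\pm1\}^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $G=G(T,n)$ and $r=\lfloor n/2\rfloor\ge n/3$. In an $n$-independent family, distinct $r$-subsets have distinct sums. Each coordinate of such a sum takes at most $r+1\le n$ values. Hence $(G/r)^r\le\binom Gr\le n^T$, and $G\le n\cdot n^{3T/n}\le n^{4T/n}$.

(ii) The matrix with rows $(v_i)_{i\in S}$ has a nonsingular $|S|\times|S|$ submatrix, whose determinant is a nonzero integer. Cramer's rule gives a solution with at most $n$ nonzero entries, each of modulus at most $n!$.

(iii) Draw the $v_i$ independently and uniformly. Let $\tau=1/(4s)$ and $q=\lceil\sqrt s\,\rceil\le2\sqrt s$. Call $\theta\in[-1,1]^N$ a \emph{grid vector} if its entries are multiples of $1/(8s^2)$. Both $\tau$ and $1$ are such multiples. The number of grid vectors with at most $k$ nonzero entries is at most $(17s^2N)^k$. Since $D/(64s)\ge1$,
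\[
17s^2N\le s^7N\le s^{D/(8s)} .
\]
Consider two events.
\begin{itemize}
\item[(I)] $\|\sum_i\theta_iv_i\|_\infty\ge\tau$ for every grid vector with at most $s$ nonzero entries, at least $q$ of which have modulus at least $\tau$.
\item[(II)] $\|\sum_i\theta_iv_i\|_\infty\ge1$ for every grid vector with at most $q$ nonzero entries and $\|\theta\|_\infty=1$.
\end{itemize}
Apply Lemma~\ref{lem:known}(iv) to each of the $D$ independent coordinates. Event (I) fails with probability at most $s^{D/8}s^{-D/4}\le2^{-D/8}$. Event (II) fails with probability at most $s^{D/(4\sqrt s)}2^{-D}\le2^{-D/2}$, because $\log_2s\le2\sqrt s$. As $D\ge128$, we can fix vectors for which both events hold.

Now let $\theta$ be any real vector with at most $s$ nonzero entries and $\|\theta\|_\infty=1$. Round its entries toward zero to get a grid vector $\theta'$. Then $\|\theta'\|_\infty=1$ and $\|\theta-\theta'\|_1\le\tau/2$. If $\theta'$ has at least $q$ entries of modulus at least $\tau$, then (I) gives $\|\sum_i\theta_iv_i\|_\infty\ge\tau/2$. Otherwise, delete the entries of modulus below $\tau$, whose total is at most $s\tau=1/4$. Then (II) gives $\|\sum_i\theta_iv_i\|_\infty\ge3/4-\tau/2\ge\tau/2$. By homogeneity, every $\theta$ with at most $s$ nonzero entries satisfies
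\[
\|\theta\|_1\le s\|\theta\|_\infty\le8s^2\Bigl\|\sum_i\theta_iv_i\Bigr\|_\infty .
\]
Given $S$ and $e$, the functional $\sum_{i\in S}\theta_iv_i\mapsto\sum_{i\in S}\theta_ie_i$ is therefore well defined on the span of $(v_i)_{i\in S}$. Its norm with respect to $\|\cdot\|_\infty$ is at most $8s^2$. The Hahn--Banach theorem extends it to $\ip{a}{\cdot}$ with $\|a\|_1\le8s^2$.
\end{proof}

For a tuple $\omega$ of labeled points, let $\widehat P_\omega$ be its empirical distribution. For a finitely supported signed measure $\nu$ on tuples, define the linear \emph{resampling map}
\[
\mathsf{S}(\nu)\triangleq\sum_\omega\nu(\omega)\,\widehat P_\omega^{\otimes n}.
\]

\begin{definition}[Extrapolation Rules]
Reals $\alpha_1,\dots,\alpha_s$ form an \emph{$(n,s,\Lambda)$-rule} if $\sum_r|\alpha_r|\le\Lambda$ and, for every client $P$,
\begin{equation}
\label{eq:rule}
P^{\otimes n}=\sum_{r=1}^s\alpha_r\,\mathsf{S}(P^{\otimes r}).
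\end{equation}
\end{definition}

Comparing total masses shows that $\Lambda\ge1$.

\begin{lemma}[Existence of Rules]
\label{lem:rule}
For every $n\ge2$, there exist an $(n,n,(2e)^n)$-rule and an $(n,2n^3,4n^2)$-rule.
\end{lemma}

\begin{proof}
To sample from $\mathsf{S}(P^{\otimes r})$, draw $r$ points from $P$ and then select $n$ of their indices with replacement. The coincidences among the indices define a partition $\pi$ of $[n]$. Given $\pi$, the blocks receive independent draws from $P$; call this law $P_\pi$. Thus, for every integer $r\ge1$,
\[
\mathsf{S}(P^{\otimes r})=\sum_\pi\ r^{-(n-|\pi|)}\prod_{l=1}^{|\pi|-1}\Bigl(1-\frac lr\Bigr)\,P_\pi .
\]
This is a polynomial in $1/r$ of degree at most $n-1$, with constant term $P^{\otimes n}$. For distinct positive integers $r_1,\dots,r_n$, Lagrange interpolation therefore yields \eqref{eq:rule} with
\[
\alpha_{r_k}=\prod_{l\ne k}\frac{r_k}{r_k-r_l},
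\]
and all other coefficients zero.

For the first rule, take $r_k=k$. Then $|\alpha_k|=\binom nk k^n/n!\le\binom nk e^n$, and these bounds sum to at most $(2e)^n$.

For the second, put $q_k=2n^3/k^2$ and $r_k=\lfloor q_k\rfloor$. For $k\ne l$,
\[
|q_k-q_l|=2n^3|k-l|\Bigl(\frac1{kl^2}+\frac1{k^2l}\Bigr)\ge4|k-l| .
\]
Hence $|r_k-r_l|\ge|q_k-q_l|\bigl(1-\frac1{4|k-l|}\bigr)>0$. Using $(1-x)^{-1}\le e^{4x/3}$ for $0\le x\le1/4$, we get
\[
|\alpha_{r_k}|\le\prod_{l\ne k}\frac{l^2}{|l^2-k^2|}\cdot\exp\Bigl(\sum_{l\ne k}\frac1{3|k-l|}\Bigr)
\le\frac{2(n!)^2}{(n-k)!\,(n+k)!}\;e^{\frac23(1+\ln n)}\le4n .
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{proposition}[Exact Hiding]
\label{prop:hide}
Let $\Psi$ shatter $N$ points, let $v_1,\dots,v_N\in\{\pm1\}^D$ be $(s,A)$-interpolating, and suppose that an $(n,s,\Lambda)$-rule exists. Put
\[
R=100DA\Lambda,\qquad B=\lceil\log_2(2R)\rceil,
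\]
and assume that $1+D+B\le T$. Then the stump model over $\Psi$ has populations $Q_h$, $h\in\{\pm1\}^N$, with the following properties.
\begin{enumerate}
\item[(i)] For each client of $Q_h$ there is a $w$ with $\|w\|_1\le1.04R$ such that $yF_{h,w}(i,j)\ge1$ at every point $((i,j),y)$ of its support.
\item[(ii)] The law $\E_{P\sim Q_h}P^{\otimes n}$ of a local dataset does not depend on $h$.
\item[(iii)] $Q_h$ is a mixture in which one component has weight $p\ge25/26$, with $p$ independent of $h$. This component is the law of $P_{h,w,y}$, where $w$ is uniform on the $\ell_1$ ball of radius $R$ and $y$ is independent and uniform on $\{\pm1\}^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has three stages. We bound the sample laws of masked clients between two envelopes that do not involve $h$. We then build the decoys from the gaps to these envelopes, and check that the dependence on $h$ cancels.

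Every $w$ below has $\|w\|_1\le R+4A\le1.04R$. Since $R\ge100$, the integers in \eqref{eq:masked} satisfy $|j_i|\le1.04R+5<2^B$, so all inputs are well defined.

\medskip\noindent\textbf{Stage i)}
Formula \eqref{eq:masked} also makes sense for $h=0$. Let $\mathbb{B}(\rho)$ be the $\ell_1$ ball of radius $\rho$ in $\R^D$. For $r\ge1$, define a measure on $r$-tuples by
\[
\mu^r_{h,\rho}\triangleq\frac1{\operatorname{vol}\mathbb{B}(R)}\int_{\mathbb{B}(\rho)}\E_y\,P_{h,w,y}^{\otimes r}\;\mathrm{d}w .
\]
Its total mass is $(\rho/R)^D$. Write $\mu_h^r=\mu^r_{h,R}$ and $\mu^r_\pm=\mu^r_{0,R\pm2A}$.

Fix $h\in\{\pm1\}^N$, $r\le s$ and an $r$-tuple $\omega$. Let $S$ be the set of indices $i$ that occur in $\omega$. By interpolation, there is an $a$ with $\|a\|_1\le2A$ and $\ip{a}{v_i}=2h_i$ for all $i\in S$. By \eqref{eq:masked},
\begin{equation}
\label{eq:shift}
P_{h,w,y}^{\otimes r}(\omega)=P_{0,w+a,y}^{\otimes r}(\omega)\qquad\text{for all }w,y .
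\end{equation}
Since $\mathbb{B}(R-2A)\subseteq\mathbb{B}(R)+a\subseteq\mathbb{B}(R+2A)$, integration gives the pointwise inequalities
\begin{equation}
\label{eq:envelope}
\mu^r_-(\omega)\le\mu_h^r(\omega)\le\mu^r_+(\omega).
\end{equation}
The envelopes have masses $\bigl(1\pm\frac1{50D\Lambda}\bigr)^D$. Both are within $1/(25\Lambda)$ of $1$.

\medskip\noindent\textbf{Stage ii)}
Let $(\alpha_r)$ be the rule. Put $\bar\mu^r=\mu^r_+$ if $\alpha_r\ge0$, and $\bar\mu^r=\mu^r_-$ otherwise. By \eqref{eq:envelope},
\[
\nu_h^r\triangleq\alpha_r\,(\bar\mu^r-\mu^r_h)
\]
is a nonnegative measure whose support lies in that of $\mu^r_+$. Its mass does not depend on $h$ and is at most $|\alpha_r|/(25\Lambda)$. The total mass $\delta$ of $\nu_h^1,\dots,\nu_h^s$ is therefore at most $1/25$.

Let $p=1/(1+\delta)$. The population $Q_h$ gives weight $p$ to the masked component in (iii). For each $r\le s$ and each $r$-tuple $\omega$, it gives weight $p\,\nu^r_h(\omega)$ to the decoy client $\widehat P_\omega$. This proves (iii).

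Masked clients satisfy (i) by \eqref{eq:masked}. If $\widehat P_\omega$ is a decoy, then $\mu^r_+(\omega)>0$. So all entries of $\omega$ lie in the support of some $P_{0,w_0,y}$ with $\|w_0\|_1\le R+2A$. By \eqref{eq:shift}, they also lie in the support of $P_{h,w_0-a,y}$. Hence (i) holds with $w=w_0-a$.

\medskip\noindent\textbf{Stage iii)}
Averaging \eqref{eq:rule} over the masked clients gives $\mu^n_h=\sum_r\alpha_r\mathsf{S}(\mu^r_h)$. Therefore
\[
\E_{P\sim Q_h}P^{\otimes n}
=p\Bigl(\mu_h^n+\sum_{r=1}^s\mathsf{S}(\nu_h^r)\Bigr)
=p\sum_{r=1}^s\alpha_r\,\mathsf{S}(\bar\mu^r).
\]
The right-hand side does not involve $h$, which proves (ii).
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu=\E_{P\sim Q}P^{\otimes n}$, so that $\mathcal{D}_1,\dots,\mathcal{D}_K$ are i.i.d.\ with law $\mu$. Let $E_f$ be the set of $n$-tuples that are not $f$-separable. Realizability guarantees that $\widehat f$ exists, and all $K$ datasets miss $E_{\widehat f}$.

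Whether a tuple lies in $E_f$ depends on $f$ only through its values on the tuple's inputs. By Sauer's lemma, the events $E_f$ have at most $(2nK+1)^d$ traces on any $2K$ tuples. Integrating the tail bound of Lemma~\ref{lem:known}(i) gives
\[
\E\,\mu(E_{\widehat f})\le\frac{C(d+1)\log(2nK)}{K}.
\]

Next, we claim that $\mathcal{V}$ has VC dimension at most $G(T,n)$. Suppose that $\mathcal{V}$ shatters $I$, and that $\sum_{i\in S}\theta_i\widehat f(x_i)=0$ for some nonempty $S\subseteq I$ with $|S|\le n$ and all $\theta_i\ne0$. Some member of $\mathcal{V}$ has $y_i=\operatorname{sign}\theta_i$ on $S$. This restriction is separated by some $\beta$, so
\[
0=\sum_{i\in S}\theta_i\ip{\beta}{\widehat f(x_i)}=\sum_{i\in S}|\theta_i|\,y_i\ip{\beta}{\widehat f(x_i)}>0,
\]
a contradiction. Thus $(\widehat f(x_i))_{i\in I}$ is $n$-independent, and the claim follows.

Condition on $\widehat f$. The $m+1$ labeled points of the new client, including the test point, are independent of $\widehat f$. Any fixed set of at most $n$ of them is distributed as part of a draw from $\mu$, so it is non-separable with probability at most $\mu(E_{\widehat f})$. By a union bound, the true labeling lies outside $\mathcal{V}$ with probability at most $(m+1)^n\mu(E_{\widehat f})$.

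By exchangeability, the position of the test point is uniform given the labeled sequence. If the true labeling lies in $\mathcal{V}$, Lemma~\ref{lem:known}(ii) therefore bounds the conditional error probability by $G(T,n)/(m+1)$. Adding the two contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first verify the hypotheses of Proposition~\ref{prop:hide} in each case, and then bound the error.

\medskip\noindent\textbf{Case (a).}
Take $s=n$, $A=n^{n+1}$ and $\Lambda=(2e)^n$. Put $b=1+\lceil\log_2(200TA\Lambda)\rceil$ and $D=T-b$. For large $C$ we have $2^b\le Tn^{Cn}$. Then (a) gives $2^b\le2^bN\le G(T,n)\le2^{T-1}$, so $D\ge1$. Also $1+B\le b$, so $1+D+B\le T$.

Take an $n$-independent family of size $G(T,n)$, and change signs so that all first coordinates are $1$. At least $2^{-b}G(T,n)\ge N$ of its members agree on the last $b$ coordinates. On these members, each of those coordinates is a fixed multiple of the first, so deleting them creates no dependency. By Lemma~\ref{lem:vectors}(ii), the resulting family in $\{\pm1\}^D$ is $(n,A)$-interpolating. Lemma~\ref{lem:rule} supplies the rule.

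\medskip\noindent\textbf{Case (b).}
Take $D=\lfloor T/2\rfloor$, $s=n$, $A=8n^2$ and $\Lambda=(2e)^n$. For small $c$ we have $s\le D/64$ and $N\le s^{D/(64s)}$, so Lemmas~\ref{lem:vectors}(iii) and~\ref{lem:rule} apply. Moreover $B=\mathcal{O}(n+\log T)$. Since $2\le n\le cT$, a small enough $c$ ensures that $1+D+B\le T$.

\medskip\noindent\textbf{Case (c).}
Take $D=\lfloor T/2\rfloor$, $s=2n^3$, $A=8s^2$ and $\Lambda=4n^2$. For small $c$, the same two lemmas apply. Now $R\le6400\,Tn^8$ and $n^3\le cT$, so a small enough $c$ gives $6R\le T^4$. Hence $B=\mathcal{O}(\log T)$, and again $1+D+B\le T$.

\medskip\noindent\textbf{The hard populations.}
Let $\omega_*$ be the input $(1,\,1-2^B)$ with label $+1$. If $\|w\|_1\le1.04R$, then $F_{h,w}$ is at least $2R-3-1.04R\ge1$ at this input. For $\lambda\in(0,1]$, form $Q_h^\lambda$ from $Q_h$ by replacing each client $P$ with $\lambda P+(1-\lambda)\delta_{\omega_*}$.

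By Proposition~\ref{prop:hide}(i), $Q^\lambda_h$ is realizable. The coefficients of the vote \eqref{eq:vote} have $\ell_1$ norm at most $2+1.04R+2^B\le6R$. So the margin is at least $1/(6R)$, which is at least $T^{-4}$ in case (c).

A local dataset under $Q_h^\lambda$ is obtained from one under $Q_h$ by replacing each entry with $\omega_*$ independently with probability $1-\lambda$. Its law therefore still does not depend on $h$.

\medskip\noindent\textbf{The error.}
Draw $h$ uniformly from $\{\pm1\}^N$. Given $h$, the datasets $\mathcal{D}_1,\dots,\mathcal{D}_K$ are independent of the new client, and their law does not depend on $h$. Hence they are independent of $h$, the new client and its data jointly. We may treat them as part of the learner's internal randomness.

With probability $p\ge25/26$, independently of $h$, the new client comes from the masked component. Condition on this event, so that $h$, $w$ and $y$ are independent. Independently of them, each draw from the client is $\omega_*$ with probability $1-\lambda$, and is the $i$-th point of \eqref{eq:masked} with probability $\lambda/N$. With probability $\lambda(1-\lambda/N)^m$, the test draw selects an index $i$ that no training draw selected. Condition on such a sequence of selections.

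The training data do not depend on $(h_i,y_i)$. The test input depends on this pair only through $h_i-y_i$, because
\[
j_i=\mathrm{odd}(\ip{w}{v_i})+2(h_i-y_i).
\]
The event $h_i=y_i$ has probability $1/2$. Given this event, $y_i$ is uniform and independent of the prediction. Every learner therefore satisfies, on average over $h$,
\begin{equation}
\label{eq:bayes}
\E\,\mathcal{L}_{P_0}(\widehat g)\ge\frac p4\,\lambda\Bigl(1-\frac\lambda N\Bigr)^m\ge0.24\,\lambda\Bigl(1-\frac{\lambda m}N\Bigr).
\end{equation}
With $\lambda=\min\{1,N/(2m)\}$, this is at least $0.06\min\{1,N/m\}$. Some $h$ does at least as badly as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m=\lfloor G(T,n)/\varepsilon\rfloor$, the first term in Theorem~\ref{thm:upper} is strictly below $\varepsilon$, and the second tends to zero as $K\to\infty$. Together with Lemma~\ref{lem:vectors}(i), this proves the upper bounds.

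For the lower bounds, we first show that
\begin{equation}
\label{eq:trivial}
m^*\ge\frac{T-1}{8\varepsilon}.
\end{equation}
Take $T$ known classifiers and $T$ inputs on which their vectors of values are linearly independent, so that every labeling is separable. Each client gives mass $1-\lambda$ and label $+1$ to the first input. It gives mass $\lambda/(T-1)$ and an independent uniform label to each of the others. A label that the new client has not seen is independent of all the data. The error is thus at least $\frac\lambda2\bigl(1-\frac{\lambda m}{T-1}\bigr)$. With $\lambda=\min\{1,\frac{T-1}{2m}\}$, this is at least $\frac18\min\{1,\frac{T-1}m\}$, which proves \eqref{eq:trivial}.

Since $\varepsilon<1/20$, Theorem~\ref{thm:lower} gives $m^*\ge N/(20\varepsilon)$ for every admissible integer $N$. Let $c_0$ be the constant in case (b). If $n\le c_0T$, take $N=\lfloor n^{c_0T/n}\rfloor\ge\frac12n^{c_0T/n}$. If $n>c_0T$, then $n^{c_0T/n}\le T$, and \eqref{eq:trivial} suffices. Likewise, if $G(T,n)/(Tn^{Cn})\ge1$, apply case (a) to its integer part, and otherwise use \eqref{eq:trivial}.
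\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Use the populations $Q_h$ with $h$ uniform, and fix $k\in[K]$. Give client $k$ another $m'=\lfloor N/20\rfloor\ge N/40$ samples, and minimize the empirical error on them over $\mathcal{H}$. By Lemma~\ref{lem:known}(iii), the resulting classifier has expected error at most
\[
\E\inf_{g\in\mathcal{H}}\mathcal{L}_{P_k}(g)+C\sqrt{40c}.
\]
This procedure is a learner for client $k$ that uses $n+m'\le N/10$ of its samples, together with the other $K-1$ datasets. By \eqref{eq:bayes} with $\lambda=1$, its expected error is at least $0.24\cdot0.9=0.216$. For small $c$, it follows that $\E\inf_{g\in\mathcal{H}}\mathcal{L}_{P_k}(g)\ge1/5$. Averaging over $k$ and then choosing the worst $h$ completes the proof.
\end{proof}

\end{document}
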